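# How Many Agents Must Randomize in Constrained Markov Potential Games?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov potential game always has a deterministic Nash policy. A Markov decision process with $k$ constraints always has an optimal policy with at most $k$ randomizations. We ask what remains of these facts in Constrained Markov Potential Games (CMPGs), which generalize both models. For exact Nash policies, randomization can be confined to $k$ state-step pairs, but a single constraint can force all $n$ agents to randomize. The worst case is exactly $nk$ randomizations. For $\varepsilon$-Nash policies and horizon $H$, we determine the worst-case number of randomizing agents up to constant factors. It is $\Theta(\min\{n,H/\varepsilon\})$ if every agent can restore feasibility on its own, and also if the game is cooperative with one constraint. When both conditions hold and the other parameters are fixed, the term $H/\varepsilon$ drops by exactly a logarithmic factor. When neither holds, one constraint can force $\Omega(n)$ agents to randomize even at constant accuracy.

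## 1 Introduction

In safe multi-agent reinforcement learning, agents pursue their own rewards while keeping shared expected costs below given thresholds. Alatur et al. (2023) formalized this setting as *Constrained Markov Potential Games* (CMPGs) and showed that coordinate ascent finds an approximate Nash policy. Such policies may have to be random, because a budget on an expected cost can often be used up only by a lottery.

The two special cases of a CMPG need very little randomness. Without constraints, no agent has to randomize. With one agent, each constraint needs at most one randomization. One might therefore expect that $k$ constraints can always be absorbed by about $k$ randomizing agents, while all others behave predictably.

The evidence in Alatur et al. points both ways. In their counter-example to strong duality, both agents randomize at the potential maximizer, although there is only one constraint. In their grid world, one randomizing agent suffices. A CMPG usually has many Nash policies, so the behavior of the maximizer does not settle the matter. We ask how many agents must randomize in the *least random* Nash policy. Our contributions are as follows.

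1. We show that every CMPG has a Nash policy that randomizes at no more than $k$ state-step pairs and uses at most $nk$ randomizations. Both bounds are attained, with three actions per agent (Section 4).
2. We give bounds independent of $n$ for $\varepsilon$-Nash policies (Section 5). One of them rests on a fact of separate interest: under the Slater condition of Alatur et al., *every* policy in which enough agents explore is feasible.
3. We prove matching lower bounds (Section 6), which gives the classification in Table 1. The lower bounds apply to all $\varepsilon$-Nash policies, however they are computed.

| Class of CMPGs | Agents that must randomize |
|---|---|
| Slater constant $\zeta>0$ | $\Theta(\min\{n,\,H/\varepsilon\})$ |
| Cooperative, one constraint | $\Theta(\min\{n,\,H/\varepsilon\})$ |
| Cooperative, $\zeta\ge\zeta_0>0$ | $\Theta\big(\min\{n,\,\tfrac{H/\varepsilon}{\log(H/\varepsilon)}\}\big)$ |
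| One constraint | $\Theta(n)$ |
| Cooperative, two constraints | $n$ |

*Table 1: Worst case over games with at most $n$ agents, for $0<\varepsilon\le H/7$ (Theorem 7). In the third row, $H$, $\zeta_0$ and the numbers of states and actions are fixed. All other constants are absolute.*

## 2 Related Work

**Markov Potential Games:** Deterministic equilibria exist in potential games (Monderer and Shapley, 1996) and in Markov potential games (Leonardos et al., 2022). Mguni (2020) reduces certain stochastic potential games to team problems. Our Lemma 2 is an elementary finite-horizon statement in the same spirit. Coordinate ascent for these games is due to Song et al. (2022).

**Constrained Markov Decision Processes:** The bound of $k$ randomizations is due to Ross (1989); see also Altman (1999). Theorem 1 extends it to $n$ agents by a reduction to that result.

**Constrained Markov Games:** Alatur et al. (2023) is the closest work. Later papers study independent learning (Jordan et al., 2024), hardness in the cooperative case (Chen et al., 2024), and existence and computation under playerwise concave constraints (Jordan and Kamgarpour, 2025). Khan and Subramanian (2025) compare joint and independent randomization in constrained teams. We know of no earlier bounds on the number of agents that must randomize in a CMPG.

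**Randomization and Influence in Large Games:** Without constraints, small individual influence gives pure approximate equilibria (Azrieli and Shmaya, 2013). Rudov et al. (2026) show that a regular Nash equilibrium is extreme among correlated equilibria exactly when at most two agents randomize. Lemma 3 adapts the principle that few noisy players can be pivotal (Fudenberg et al., 1998; Al-Najjar and Smorodinsky, 2000). Theorem 4 combines it with a logarithmic barrier on action probabilities, a standard device in policy optimization (Agarwal et al., 2021).

## 3 Background and Problem Definition

**Notation:** We write $[n]=\{1,\dots,n\}$. Logarithms are natural.

### 3.1 Constrained Markov Potential Games

We use the model of Alatur et al. (2023). There are $n$ agents, a finite state space $\mathcal S$, a horizon $H$, an initial distribution and transition kernels. Agent $i$ has an action set $\mathcal A_i$ of size at most $A$. The rewards $r_{i,h}$ and the costs $c_{j,h}$, $j\in[k]$, are functions of the state and the joint action with values in $[0,1]$.

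Under a policy $\pi$, the agents draw their actions independently from distributions $\pi_{i,h}(\cdot|s)$. We write $V^\ell(\pi)=\mathbb E_\pi\sum_{h=1}^H\ell_h(s_h,a_h)$.

**Potential Function:** There is a function $\Phi$ such that, for all $i$, $\pi$ and $\pi_i'$,
$$V^{r_i}(\pi_i',\pi_{-i})-V^{r_i}(\pi)=\Phi(\pi_i',\pi_{-i})-\Phi(\pi).$$
The game is *cooperative* if all agents have the same reward $r$, in which case $\Phi=V^r$. It is *one-shot* if $H=|\mathcal S|=1$.

**Nash Policies:** A policy is *feasible* if $V^{c_j}(\pi)\le\alpha_j$ for all $j$. We assume throughout that a feasible policy exists. A feasible policy is *$\varepsilon$-Nash* if no agent can gain more than $\varepsilon$ by a unilateral deviation that keeps the policy feasible. It is *Nash* if this holds for $\varepsilon=0$. Every maximizer of $\Phi$ over the feasible policies is Nash.

**Slater Constant:** We extend the definition of Alatur et al. to $k$ constraints:
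$$\zeta=\min_{i}\,\min_{\pi_{-i}}\,\max_{\pi_i}\,\min_j\,\big(\alpha_j-V^{c_j}(\pi_i,\pi_{-i})\big).$$
Thus $\zeta>0$ means that each agent can make the policy strictly feasible, whatever the others do.

### 3.2 Randomization

Let $d_{i,h}(s)=|\operatorname{supp}\pi_{i,h}(\cdot|s)|-1$. Agent $i$ *randomizes* if $d_{i,h}(s)>0$ for some $(h,s)$. The *number of randomizations* of $\pi$ is $\sum_{i,h,s}d_{i,h}(s)$.

We use two known facts. The first is the finite-horizon form of the theorem of Ross (1989). Its short proof is recalled in Appendix A.

**Lemma 1.** *A feasible single-agent problem with $k$ constraints, real-valued rewards and finite state-dependent action sets has an optimal policy with at most $k$ randomizations.*

The second is the performance difference identity (Kakade and Langford, 2002). Let $Q^\ell_h(s,a)$ be the action-value function of $\ell$ under $\pi$. Define
$$g^\ell_{i,h}(s,b)=\mathbb E[Q^\ell_h(s,a)\mid a_i=b]-\mathbb E[Q_h^\ell(s,a)],$$
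where $a\sim\pi_h(\cdot|s)$ and the first term means that $a_i$ is set to $b$. Then
$$V^\ell(\pi_i',\pi_{-i})-V^\ell(\pi)=\mathbb E_{(\pi_i',\pi_{-i})}\sum_{h=1}^H g^\ell_{i,h}(s_h,a_{i,h}).\tag{1}$$

## 4 Limited Randomization for Constrained Markov Potential Games?

We begin with the part of the single-agent bound that survives. Proofs not given in this section are in Appendix A.

**Lemma 2.** *There are real-valued functions $\varphi_h(s,a)$ such that $\Phi-V^\varphi$ is constant. In particular, $\Phi$ is continuous and has a deterministic maximizer among all policies.*

**Theorem 1.** *Every CMPG has a Nash policy with $\sum_{h,s}\max_i d_{i,h}(s)\le k$. This policy is deterministic outside at most $k$ state-step pairs and has at most $nk$ randomizations.*

In the smallest games, the factor $n$ can be removed.

**Proposition 1.** *A one-shot CMPG with one constraint and two actions per agent has a Nash policy in which at most one agent randomizes.*

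This covers the duality counter-example of Alatur et al. With a third action, however, the factor $n$ is necessary.

**Theorem 2.** *For all $n\ge2$ and $k\ge1$, there is a cooperative CMPG with $H=1$, $k$ states, $k$ constraints, three actions per agent and $\zeta>0$ such that, in every Nash policy, every agent randomizes in every state.*

*Proof.* First let $k=1$ and put $t=(2n^2)^n$. The actions are *stop*, *slow* and *go*, with weights $w=0$, $1$ and $t$. The cost is $t^{-n}\prod_iw(a_i)$ and the threshold is $t^{-n}$. Playing *stop* makes the cost zero, so $\zeta>0$. The common reward is the following function, rescaled affinely to $[0,1]$:
$$2n^2\prod_iw(a_i)-\sum_i\big(1+2n\mathbf 1\{a_i=\text{slow}\}\big)\prod_{l\ne i}w(a_l)+n\sum_i\mathbf 1\{a_i=\text{slow}\}.$$

Fix a Nash policy and write
$$W_i=\mathbb Ew(a_i),\qquad y_i=\Pr[a_i=\text{slow}],\qquad U_i=1+2ny_i,$$
$$P=\prod_iW_i,\qquad Z_i=\prod_{l\ne i}W_l,\qquad B_i=2n^2Z_i-\sum_{l\ne i}U_l\prod_{j\ne i,l}W_j.$$
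Feasibility means $P\le1$. Up to a common additive term, the payoffs of agent $i$ are
$$\text{stop}:\ 0,\qquad\text{slow}:\ B_i+n(1-2Z_i),\qquad\text{go}:\ tB_i.$$
Note that $B_i>0$ implies $Z_i>0$.

**1. No agent plays *go* deterministically.** Such an agent has $Z_i\le1/t<1/2$. It can feasibly switch to *slow*, so $(t-1)B_i\ge n(1-2Z_i)>0$. Hence $Z_i>0$ and $B_i=Z_i(2n^2-\sum_{l\ne i}U_l/W_l)$. But some $l\ne i$ has $W_l\le t^{-1/(n-1)}\le1/(2n^2)$. This gives $B_i\le0$, a contradiction.

Suppose from now on that some agent $i$ plays *stop* or *slow* deterministically.

**2. The constraint is slack.** If $i$ plays *stop*, then $P=0$. If $i$ plays *slow*, then $Z_i=P$. Playing *go* with probability $1/t$ and *stop* otherwise keeps the cost unchanged and gains $n(2P-1)$. So $P\le1/2$ in both cases. All small deviations are therefore feasible, and every action in an agent's support is an unconstrained best response.

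**3. Every agent has $W_j\le1$.** Suppose $W_j>1$. Then $j$ uses *go* and $Z_j<1/2$, so $(t-1)B_j\ge n(1-2Z_j)>0$. Hence $P>0$, and $i$ plays *slow*. For every $l$,
$$B_l=Z_l\Big(2n^2-\sum_mU_m/W_m+U_l/W_l\Big).$$
Since $Z_i>Z_j$ and $U_i/W_i=1+2n>U_j/W_j$, we get $B_i>B_j$. Thus $(t-1)B_i>n(1-2Z_i)$, and $i$ strictly prefers *go*. This contradicts Step 2.

**4. Conclusion.** Since $P<1$, some agent $l$ uses *stop*. By Step 3 and $y_j\le W_j$, its payoff from *slow* is at least
$$2n^2Z_l-(n-1)-2n(n-1)Z_l+n-2nZ_l=1>0.$$
This again contradicts Step 2. So every agent randomizes.

For general $k$, draw one of $k$ states uniformly and play the above game there. Let the $j$-th cost be charged only in state $j$, with threshold $t^{-n}/k$. Then $\zeta>0$, and a Nash policy restricts to a Nash policy in each state. ∎

**Remark:** The gains in this proof are extremely small after rescaling. Approximate Nash policies therefore need a separate analysis.

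## 5 Approximate Nash Policies with Few Randomizing Agents

We defer the proofs for this section to Appendix B. The first bound follows by running coordinate ascent from a good starting point.

**Theorem 3.** *Suppose that $\zeta>0$, or that the game is cooperative and $k=1$. For every $\varepsilon>0$, there is an $\varepsilon$-Nash policy in which at most $\lceil H/\varepsilon\rceil$ agents randomize.*

Cooperative games with $\zeta>0$ allow a better bound, for a different reason. The Slater condition says that, at an infeasible policy, every agent has a large influence on a violated cost. This is impossible when many agents are noisy.

**Lemma 3 (Exploration implies feasibility).** *Let $\zeta>0$ and $\xi>0$. Suppose that at least $|\mathcal S|H^4/(4\xi\zeta^2)$ agents play each of their actions with probability at least $\xi$ at every state and step. Then the policy is feasible.*

The lemma does not use the rewards. It shows that, with enough agents, the Slater condition makes every policy with a fixed amount of uniform exploration safe.

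**Theorem 4.** *Consider a cooperative CMPG with $\zeta>0$ and any number of constraints. For all $\varepsilon,b>0$, there is an $\varepsilon$-Nash policy in which at most*
$$m=\left\lceil\frac{2|\mathcal S|AH^3}{\varepsilon b}+\frac{e^{b+1}|\mathcal S|AH^4}{2\zeta^2}\right\rceil$$
*agents randomize. If $n\ge m$, it can be chosen to be $\varepsilon$-Nash in the unconstrained game as well.*

With $b=\frac12\log(H/\varepsilon)$ and the other parameters fixed, $m=O\big(\frac{H/\varepsilon}{\log(H/\varepsilon)}\big)$ for $\varepsilon\le H/7$.

## 6 Lower Bounds for Approximate Nash Policies

We construct one-shot games with one constraint and then extend them to any horizon.

### 6.1 Without the Slater condition

We use the existence of cubic expanders (Bollobás, 1988). There is a constant $\gamma>0$ such that, for all large even $n$, some 3-regular graph on $n$ vertices has at least $\gamma|U|$ edges leaving each set $U$ of at most $n/2$ vertices.

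**Theorem 5.** *There is $c>0$ such that, for all large even $n$, there are one-shot CMPGs with $n$ agents, eight actions per agent and one constraint, in which every $\varepsilon$-Nash policy has more than $cn$ randomizing agents:*

*(a) a game for which this holds whenever $\varepsilon<1/6$;*

*(b) a cooperative game for which this holds whenever $\varepsilon<1/(3n)$.*

*Proof.* Place the agents on the vertices of a cubic expander with $E=3n/2$ edges. Each agent chooses one bit for each of its three edges. An edge is *matched* if its two bits agree. Let $M$ be the number of matched edges, and $M_v$ the number of those at $v$.

In (a), agent $v$ receives $M_v/3$, so $\mathbb EM/3$ is a potential. In (b), all agents receive $M/E$. The cost is $1-6^{-M}$, and the threshold is chosen so that feasibility means
$$\mathbb E\,6^{-M}\ge6^{-E/2}.$$
Policies with $M=0$ are feasible. At an $\varepsilon$-Nash policy of either game, no feasible deviation raises $\mathbb EM$ by $1/2$ or more.

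Suppose that at most $cn$ agents randomize. Let $B$ consist of these agents and their neighbors, so $|B|\le4cn$. For $v\notin B$, the three edges at $v$ have deterministic status.

**Each $v\notin B$ has $M_v\in\{0,3\}$.** Suppose $M_v\in\{1,2\}$. Let $v$ match all three edges with probability $5/6$ and none otherwise. The other edges are unaffected, and the new value of $\mathbb E6^{-M_v}$ is at least $1/6$. So the deviation is feasible. It raises $\mathbb EM$ by $5/2-M_v\ge1/2$, a contradiction.

**One type dominates.** Let $U_0$ and $U_3$ be the vertices outside $B$ of the two types. No edge joins them. By expansion, the smaller set has at most $3|B|/\gamma$ vertices. For small $c$, the larger set therefore has at least $0.9n$ vertices, and it meets at least $0.9E$ edges.

If the larger set is $U_3$, then $M\ge0.9E$ surely, and the policy is infeasible. If it is $U_0$, then $M\le0.1E$ surely. An agent in $U_0$ can then match all its edges, which is feasible because $0.1E+3\le E/2$. Both cases are impossible. ∎

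### 6.2 With the Slater condition

The game above lets a few agents do almost nothing about the cost. We now give each agent a veto that removes the cost entirely.

The actions are $-1,0,1$ and the veto $\bot$. For a joint action, let $X$ be the sum of the numerical actions, $Y$ the fraction of agents playing $0$, and $N$ the number of vetoes. Put $\delta=n^{-1/2}$, $L=2000$ and $\kappa=L/4$. Define
$$g(u)=\max\{-1,\min\{1,Lu\}\},\qquad G(u)=\int_0^ug(v)\operatorname{sech}^2(v)\,dv,$$
$$T=4Y-2-30\cdot\mathbf 1\{N\ge1\}.$$
The payoff function and the cost are
$$\Psi=25Y-\frac{70|X|}{n}+T\tanh(\delta X)+G(\delta X)-31\sum_{j=1}^N\frac1j,\tag{2}$$
$$c(a)=\mathbf 1\{N=0\}\cdot\min\{1,\tfrac12e^{\kappa\delta X}\}.\tag{3}$$
The threshold is $1/2$. A veto makes the cost zero, so $\zeta=1/2$.

Informally, the terms drive deterministic agents around a cycle. When most agents play $0$, they want to raise $X$ until the constraint binds. There $G$ is sharply convex, so an agent playing $0$ prefers a lottery over $\pm1$. When few agents play $0$, the sign of $T$ flips and they want to lower $X$. Away from the constraint, agents playing $\pm1$ want to return to $0$. The cycle can stop only when enough lotteries smooth out $G$. Appendix C proves the following statement.

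**Proposition 2.** *There are $c_0>0$ and $n_0$ such that the following holds for $n\ge n_0$. If $\pi$ is feasible for (3) and no feasible unilateral deviation raises $\mathbb E\Psi$ by more than $c_0/n$, then more than $c_0n$ agents randomize.*

**Theorem 6.** *There is $c>0$ such that, for all large $n$, there are one-shot CMPGs with $n$ agents, four actions per agent, one constraint and $\zeta=1/2$, in which every $\varepsilon$-Nash policy has more than $cn$ randomizing agents:*

*(a) a game for which this holds whenever $\varepsilon\le c/n$;*

*(b) a cooperative game for which this holds whenever $\varepsilon\le c/(n\log n)$.*

*Proof.* The first four terms of (2) have total absolute value at most $25+70+32+1=128$. One agent changes the last term by at most $31$, and hence changes $\Psi$ by at most $287$. For (a), take
$$r_i(a)=\tfrac12+\tfrac1{600}\big(\Psi(a)-\Psi(0,a_{-i})\big)\in[0,1].$$
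This game has potential $\mathbb E\Psi/600$. For (b), take the common reward $\frac12+\Psi/(318+62\log n)\in[0,1]$. In both cases, apply Proposition 2. ∎

### 6.3 The classification

**Theorem 7.** *Let $0<\varepsilon\le H/7$. For a class of CMPGs with horizon $H$, consider the least number $R$ such that every game in the class with at most $n$ agents has an $\varepsilon$-Nash policy with at most $R$ randomizing agents. Then $R$ is as in Table 1. In the third row, the class has fixed bounds $S_0\ge5$ and $A_0\ge4$ on the numbers of states and actions, and $0<\zeta_0\le H/2$. The constants in that row may depend on $S_0,A_0,\zeta_0$ and $H$.*

The proof is in Appendix C.

**Remark:** In the games behind the first two rows, every $\varepsilon$-Nash policy differs from every deterministic policy in $\Omega(\min\{n,H/\varepsilon\})$ agents. Coordinate ascent from a deterministic policy thus needs that many updates, for any order of agents and any choice of responses. Likewise, a deterministic maximizer of the Lagrangian cannot be turned into an $\varepsilon$-Nash policy by adjusting a bounded number of agents.

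## 7 Conclusion

In a CMPG, the number of constraints limits where agents must randomize, but not how many of them must do so. For approximate Nash policies, that number depends on whether the agents share a reward and whether each can restore feasibility alone. We determined its worst-case order in each case.

Two questions remain open. Our bounds for $\varepsilon>0$ count agents, and we have not determined how the total number of randomizations depends jointly on $k$ and $\varepsilon$. We have also not treated stationary policies in discounted games, where our proof of Lemma 2 does not apply.

# Supplementary Material

## A Limited Randomization for Constrained Markov Potential Games? (Section 4)

**Proof of Lemma 1.** Write the problem as a linear program in the occupancy measure. It has one flow equation for each pair $(h,s)$ and $k$ cost equations with slack variables. At an optimal basic solution, the columns of the positive variables are linearly independent. These columns vanish in the flow equation of every pair with zero occupancy. So the number of positive occupancy variables is at most $k$ plus the number of reached pairs. Normalize the occupancy measure at reached pairs and act deterministically elsewhere. ∎

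**Proof of Lemma 2.** Fix a joint action $a^0$, and let $\pi^0$ be the policy that always plays it. Let $Q_{i,h}$ be the action-value function of $r_i$ under $\pi^0$. Set
$$\varphi_h(s,a)=\sum_{i=1}^n\Big[Q_{i,h}\big(s,(a_{\le i},a^0_{>i})\big)-Q_{i,h}\big(s,(a_{<i},a^0_{\ge i})\big)\Big].$$
Transform $\pi^0$ into $\pi$ by replacing one rule $\pi_{i,h}$ at a time, in increasing order of $h$ and, within each step, of $i$.

The replacement $(i,h)$ changes $\Phi$ by the same amount as $V^{r_i}$. At that moment, the earlier steps follow $\pi$ and the later steps follow $\pi^0$. The change is therefore the expectation under $\pi$ of the $i$-th term of $\varphi_h(s_h,a_h)$. Summing gives $\Phi(\pi)-\Phi(\pi^0)=V^\varphi(\pi)$.

Finally, the Markov decision process with joint actions and reward $\varphi$ has a deterministic optimal policy, and such a policy is a product policy. ∎

**Proof of Theorem 1.** The feasible set is compact and $\Phi$ is continuous. Among the feasible maximizers of $\Phi$, choose $\pi$ with the fewest randomizations. For each $(h,s)$, let $i(h,s)$ maximize $d_{i,h}(s)$.

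Consider a single controller who chooses the action of agent $i(h,s)$ at $(h,s)$, while the other agents follow $\pi$ there. Give the controller the reward $\varphi$ and the original constraints. Each of its policies defines a joint policy with the same values. Hence $\pi$ is optimal for the controller, and every optimal controller policy gives a feasible maximizer of $\Phi$.

By Lemma 1, one optimal controller policy has at most $k$ randomizations. Minimality of $\pi$ now gives $\sum_{h,s}d_{i(h,s),h}(s)\le k$. ∎

**Proof of Proposition 1.** Let $\mathcal K$ be the set of feasible policies with at most one randomizing agent. It is compact, and it contains a cheapest joint action. Let $\pi$ maximize $\Phi$ on $\mathcal K$, and choose it deterministic if possible. No deviation within $\mathcal K$ is profitable. So if $\pi$ is not Nash, some agent $i$ randomizes and another agent $l$ has a profitable feasible deviation.

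The constraint must be tight. Otherwise $i$ would be indifferent between its actions, and its cheaper action would give a deterministic maximizer. By tightness, the unused action of $l$ is no more costly than its current action. It is also strictly better. Switching to it stays in $\mathcal K$ and raises $\Phi$, a contradiction. ∎

## B Approximate Nash Policies with Few Randomizing Agents (Section 5)

**Proof of Theorem 3.** We first find a feasible policy $\pi^0$ with at most one randomizing agent and $\max_\pi\Phi(\pi)-\Phi(\pi^0)\le H$.

- If $\zeta>0$, take a deterministic unconstrained maximizer of $\Phi$ and let agent 1 restore feasibility. This changes $\Phi$ by the same amount as $V^{r_1}$, hence by at most $H$.
- If the game is cooperative and $k=1$, take a deterministic minimizer of the cost, as in Example 1 of Alatur et al. It is feasible, and $\Phi=V^r$ takes values in $[0,H]$.

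While some agent can feasibly gain more than $\varepsilon$, let it do so. Each update raises $\Phi$ by more than $\varepsilon$, so there are at most $\lceil H/\varepsilon\rceil-1$ updates. Each adds at most one randomizing agent. ∎

**Proof of Lemma 3.** Let $I$ be the set of exploring agents. Fix a constraint $j$ and write $g_{i,h}=g^{c_j}_{i,h}$. At a fixed pair $(h,s)$, the variables $g_{i,h}(s,a_i)$ are the orthogonal projections of $Q_h^{c_j}(s,a)$ onto the mean-zero functions of $a_i$. These subspaces are mutually orthogonal because the actions are independent. Since $Q_h^{c_j}\in[0,H]$,
$$\xi\sum_{i\in I}\max_bg_{i,h}(s,b)^2\le\sum_i\mathbb E\,g_{i,h}(s,a_i)^2\le\operatorname{Var}Q_h^{c_j}(s,a)\le H^2/4.$$
Summing over $(h,s)$, we find an agent $i\in I$ with
$$\sum_{h,s}\max_bg_{i,h}(s,b)^2\le\frac{|\mathcal S|H^3}{4\xi|I|}\le\frac{\zeta^2}{H}.$$
By (1) and the Cauchy–Schwarz inequality, no deviation of $i$ changes $V^{c_j}$ by more than $\zeta$. Some deviation of $i$ achieves $V^{c_j}\le\alpha_j-\zeta$. Hence $V^{c_j}(\pi)\le\alpha_j$. ∎

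**Proof of Theorem 4.** If $n<m$, take any Nash policy. Otherwise put $\eta=\varepsilon/(HA)$. For a distribution $x_i$ on $\mathcal A_i$, define
$$\beta_i(x_i)=-\sum_{a\in\mathcal A_i}\log\big(|\mathcal A_i|x_i(a)\big).$$
This function is nonnegative and vanishes at the uniform distribution.

**Construction.** We define $\pi$ backward in $h$. Suppose the later steps are fixed. Let $Q(x)\in[0,H]$ be the expectation of $Q_h^r(s,a)$ under a product distribution $x$. Choose $\pi_h(\cdot|s)$ to maximize
$$Q(x)-\eta\sum_{i\le m}\beta_i(x_i).$$
A maximizer exists, and it has full support for each $i\le m$. The objective is linear in each $x_i$ with $i>m$, so we can take those agents to be deterministic.

**Incentives.** For $i\le m$, the first-order condition says that $Q(a,x_{-i})+\eta/x_i(a)$ does not depend on $a\in\mathcal A_i$. Averaging under $x_i$ shows that it equals $Q(x)+\eta|\mathcal A_i|$. Hence $g^r_{i,h}\le\eta A$. For $i>m$, optimality gives $g^r_{i,h}\le0$. By (1), no deviation, feasible or not, gains more than $H\eta A=\varepsilon$.

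**Feasibility.** Comparing with the uniform distribution gives $\sum_{i\le m}\beta_i\le H/\eta$ at each $(h,s)$. Therefore
$$\sum_{i\le m}\sum_{h,s}\beta_i\big(\pi_{i,h}(\cdot|s)\big)\le\frac{|\mathcal S|AH^3}{\varepsilon}\le\frac{mb}{2}.$$
So at least $m/2$ agents have $\beta_i\le b$ at every pair $(h,s)$. The inequality $\log u\le u-1$ gives $\sum_{a'\ne a}\log(|\mathcal A_i|x_i(a'))\le1$ for every $a$. These agents thus play each action with probability at least $\xi=e^{-b-1}/A$. Since $m/2\ge|\mathcal S|H^4/(4\xi\zeta^2)$, Lemma 3 shows that $\pi$ is feasible. ∎

## C Lower Bounds for Approximate Nash Policies (Section 6)

### C.1 Proof of Proposition 2

Suppose the statement fails. Then there is a sequence of feasible policies, with $n\to\infty$, in which $o(n)$ agents randomize and every feasible deviation gains at most $\varepsilon_n=o(1/n)$. All gains below refer to $\mathbb E\Psi$.

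Pass to a subsequence on which the fraction of agents that deterministically play $a$ converges to a limit $p_a$, for each action $a$. Put $\nu=\mathbb E[\delta X]$. Then
$$\operatorname{Var}(\delta X)\to0,\qquad\mathbb EX/n\to p_1-p_{-1},\qquad\mathbb EY\to p_0.$$

**1. Vetoes.** Suppose an agent changes $\bot$ to $0$ while $N'$ other agents veto. Then $X$ is unchanged, and $\Psi$ increases by
$$\frac{25+4\tanh(\delta X)}n+30\cdot\mathbf 1\{N'=0\}\tanh(\delta X)+\frac{31}{N'+1}\ \ge\ \frac1{N'+1}.\tag{4}$$
If two agents vetoed deterministically, one of them could make this change at zero cost and gain at least $1/n$. Hence $p_\bot=0$ and $p_{-1}+p_0+p_1=1$.

**2. Gains of deterministic agents.** Define
$$F(t)=\mathbb E\big[T\tanh(\delta X+t)+G(\delta X+t)\big],\qquad\sigma(t)=\mathbb E\operatorname{sech}^2(\delta X+t).$$
Suppose a deterministic agent changes its numerical action by $d$. Let $\chi=1$ if it moves to $0$, let $\chi=-1$ if it leaves $0$, and let $\chi=0$ otherwise. Its gain is
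$$F(d\delta)-F(0)+\frac{\chi\,\theta_d}{n}-\frac{70}{n}\,\mathbb E\big[|X+d|-|X|\big],\tag{5}$$
where $\theta_d=25+4\,\mathbb E\tanh(\delta(X+d))\in[21,29]$. Lowering a numerical action is always feasible, because (3) is nondecreasing in $X$.

**3. Estimates for $F$.** We have
$$F'(t)=\mathbb E\big[(T+g(\delta X+t))\operatorname{sech}^2(\delta X+t)\big].$$
Since $T\in[-32,2]$ and $|g|\le1$, it follows that $F'\le3$ and $|F'|\le33\sigma$. The function $\operatorname{sech}^2$ is 1-Lipschitz. So $F'$ is Lipschitz and, almost everywhere,
$$F''(t)\ge-33+L\,\mathbb E\big[\mathbf 1\{|\delta X+t|<1/L\}\operatorname{sech}^2(\delta X+t)\big].\tag{6}$$

Next, let $f$ be any 1-Lipschitz function. We have $\operatorname{Var}Y\le\delta^2/4$ and $\operatorname{Var}f(\delta X)\le1$, so $|\operatorname{Cov}(4Y,f(\delta X))|\le2\delta$.

Let $q=\mathbb EN$, and suppose $\Pr[N=0]>0$. Resample each veto from that agent's distribution conditioned on not vetoing. This produces the law conditioned on $N=0$ and changes $X$ by at most $N$. Hence
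$$\big|\operatorname{Cov}(\mathbf 1\{N=0\},f(\delta X))\big|\le\Pr[N=0]\,q\delta\le e^{-q}q\delta\le\delta.$$
The same bound is trivial if $\Pr[N=0]=0$. Thus $|\operatorname{Cov}(T,f(\delta X))|\le32\delta$, and
$$(\mathbb ET-1)\sigma(t)-32\delta\ \le\ F'(t)\ \le\ (\mathbb ET+1)\sigma(t)+32\delta.\tag{7}$$

After passing to a further subsequence, one of the following three cases holds throughout. In each we find a feasible gain of at least a constant times $1/n$. Recall that $\delta^2=1/n$ and $\kappa/(2L)=1/8$.

**4. The case $\nu>1/(2L)$.** By concentration of $\delta X$ and feasibility,
$$\tfrac12\ge\tfrac12e^{1/8}\Pr[N=0]-o(1).$$
So $\Pr[N\ge1]>0.11$ for large $n$, and $\mathbb ET+1<0$. By (7), $F'\le32\delta$.

Since $p_1\ge p_{-1}$, some agent deterministically plays $0$ or $1$. Let it lower its action by one. As $\Pr[X\ge1]\to1$, equation (5) gives a gain of at least
$$\frac{-32-29+70-o(1)}{n}=\frac{9-o(1)}{n}.$$

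**5. The case $|\nu|\le1/(2L)$.** Uniformly in $|t|\le\delta$, the event $|\delta X+t|<1/L$ has probability $1-o(1)$. On this event, $\operatorname{sech}^2(\delta X+t)\ge0.99$. For large $n$ we therefore have $\sigma(t)\ge0.9$ and, by (6), $F''(t)\ge1800$ on $[-\delta,\delta]$.

Suppose $p_0>0$. Let an agent that deterministically plays $0$ draw $d\in\{-1,1\}$ with $\Pr[d=1]=1/(1+e^{\kappa\delta})$. Then
$$\mathbb Ee^{\kappa\delta d}=1,\qquad\mathbb Ed=-\tanh(\kappa\delta/2)\in[-\kappa\delta/2,\,0].$$
The cost (3) is concave in $e^{\kappa\delta X}$, so this deviation is feasible by Jensen's inequality. By (5), Taylor's formula and $F'(0)\le3$, it gains at least
$$\frac{-3\kappa/2+900-29-70}{n}=\frac{51}{n}.$$

Suppose instead that $p_0=0$. Then $\mathbb ET+1\le-1+o(1)$, so (7) gives $F'\le-0.8$ on $[-\delta,\delta]$ for large $n$. Also $p_1=p_{-1}=1/2$. An agent that moves from $1$ to $0$ gains at least $0.8\delta-O(1/n)$.

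**6. The case $\nu<-1/(2L)$.** A unilateral deviation raises $X$ by at most $2$. The expected cost after any deviation is thus at most $\frac12e^{-1/8}+o(1)<\frac12$. So all deviations are feasible.

Let $q_i$ be the probability that agent $i$ vetoes. By (4) and Jensen's inequality, moving this probability to $0$ gains at least $q_i/(1+q)$. Summing over the agents gives $q/(1+q)\le n\varepsilon_n\to0$. Hence $\Pr[N\ge1]\to0$.

We also have $p_{-1}\ge p_1$ and $\Pr[X\le-1]\to1$. There are three possibilities.

- **$p_1>0$.** Take one agent that deterministically plays $1$ and one that deterministically plays $-1$. By (5) and (6), their separate gains from moving to $0$ add up to at least
$$F(\delta)+F(-\delta)-2F(0)+\frac{42}n-\frac{140}{n}\Pr[X=0]\ \ge\ \frac{9-o(1)}n.$$
One of them gains at least half of this.

- **$p_1=0<p_{-1}$.** Then $\nu\le-p_{-1}\sqrt n/2$ for large $n$. Chebyshev's inequality and the exponential decay of $\operatorname{sech}^2$ give $\sigma(t)=o(1/n)$ uniformly on $[-\delta,\delta]$. Since $|F'|\le33\sigma$, an agent that moves from $-1$ to $0$ gains at least $(21+70-o(1))/n$.

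- **$p_0=1$.** Then $\mathbb ET\to2$, so (7) gives $F'\ge-32\delta$ for large $n$. An agent that moves from $0$ to $1$ gains at least $(-32-29+70-o(1))/n$.

Every case contradicts $\varepsilon_n=o(1/n)$. ∎

### C.2 Proof of Theorem 7

The upper bounds follow from Theorems 3 and 4 and from the trivial bound $n$.

**Extending the horizon.** Given a one-shot game, play it in an initial state. Then move to an absorbing state that records the joint action and repeats its rewards and costs for the remaining steps. Multiply the thresholds by $H$. All values and the Slater constant are multiplied by $H$, and they depend only on the actions in the initial state. So an $\varepsilon$-Nash policy induces an $(\varepsilon/H)$-Nash policy of the one-shot game.

For a cooperative game with one constraint, four absorbing states suffice. Draw a reward bit with mean $r(a)$ and a cost bit with mean $c(a)$, and pay these bits at every later step. This uses five states in total.

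**Rows 1 to 4.** Use Theorems 6(a), 5(b), 6(b) and 5(a), respectively. In each case, take the largest even number $n'\le n$ of agents for which the condition on the accuracy $\varepsilon/H$ holds. If $n'$ is large enough for the theorem to apply, it has the order stated in Table 1.

Otherwise the entry in Table 1 is bounded by an absolute constant, and it suffices to show $R\ge1$. Take one agent with actions $0$ and $1$, reward and cost equal to the action, and threshold $1/2$. This game has $\zeta=1/2$. Its only feasible deterministic policy loses $1/2>1/7$.

**Row 5.** Give each agent the actions $\pm1$, and let $X$ be their sum. Impose the two constraints
$$\mathbb E[n-X^2+nX]\le0,\qquad\mathbb E[n-X^2-nX]\le0,$$
rescaled affinely so that the costs lie in $[0,1]$. With $x_i=\mathbb Ea_i$, independence gives $\mathbb EX^2=(\mathbb EX)^2+n-\sum_ix_i^2$. The two constraints are therefore equivalent to
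$$\sum_ix_i^2+|\mathbb EX|\,\big(n-|\mathbb EX|\big)\le0.$$
Both terms are nonnegative. So the only feasible policy has $x_i=0$ for all $i$, and all $n$ agents randomize. ∎
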